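# Local Search Needs Separators: A Converse to the Local Hall Theorem for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** The local search approximation schemes for geometric packing and covering share one proof. Separators divide an exchange graph into pieces of bounded size with little overlap, and local optimality is applied to each piece. Jartoux and Mustafa showed that the resulting bound is tight for planar graphs. This leaves open whether local search can ever succeed for a different reason.

We show that for unweighted independent set and vertex cover on hereditary graph classes it cannot. The worst ratio of a locally optimal solution tends to 1 as the search radius grows if and only if the bipartite graphs of the class admit such divisions. This happens exactly when the class omits some complete bipartite graph and its bipartite members of large girth have average degree at most $2+o(1)$.

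Divisions also characterize the success of local search for dominating set on subgraph-closed classes, and for unit-capacity packing on hereditary classes of set systems. For hitting set they are necessary on every hereditary class, and sufficient on those that contain supports of their own members. The results are qualitative and do not determine the rate of convergence.

**Keywords** local search · separators · Hall's theorem · girth · bounded expansion

## 1 Introduction

Local search gives polynomial-time approximation schemes (PTASs) for many geometric cases of the following problems [20, 6, 2, 24]. A **set system** consists of a finite set of points and a family of subsets called ranges.

**Independent set:** find a largest set of pairwise non-adjacent vertices of a graph.

**Vertex cover:** find a smallest set of vertices meeting every edge.

**Dominating set:** find a smallest set of vertices meeting every closed neighborhood.

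**Unit-capacity packing:** find a largest set of points with at most one point in each range.

**Hitting set:** find a smallest set of points meeting every range. Set cover is the same problem on the dual system.

Graphs are finite and simple. The **density** of a graph $G$ with $v(G)\ge1$ vertices and $e(G)$ edges is $e(G)/v(G)$. Its **$k$-subdivision** is obtained by inserting $k$ vertices into every edge, and a $(\le k)$-subdivision by inserting at most $k$. A class is **hereditary** if it is closed under induced subgraphs, and **monotone** if it is closed under subgraphs. We use freely that there are bipartite regular graphs of every degree and of arbitrarily large girth [8].

### 1.1 Local search

A feasible solution is **$\lambda$-locally optimal** if no better solution can be obtained by removing at most $\lambda$ of its elements and adding others. We say that **local search is a PTAS** on a class of instances if for every $\varepsilon>0$ there is a $\lambda$ such that all $\lambda$-locally optimal solutions are within a factor $1+\varepsilon$ of the optimum. As usual, the guarantee must hold for every initial solution.

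The analyses in [20, 6, 2] compare a locally optimal solution with an optimal one through a bipartite exchange graph with sides $B$ (blue) and $R$ (red). Local optimality makes this graph **$\lambda$-expanding**, that is,
$$|N(B')|\ge |B'|\qquad\text{for all }B'\subseteq B\text{ with }|B'|\le\lambda .$$
One then applies a local version of Hall's theorem.

**Theorem A** ([20, 6, 2]). *Suppose that the $n$-vertex graphs of a monotone class have balanced separators of size $O(n^{1-s})$, where $0<s<1$. For large $\lambda$, every $\lambda$-expanding bipartite graph of the class satisfies $|B|\le(1+O(\lambda^{-s}))|R|$.*

A class of bipartite graphs has the **local Hall property** if for every $\varepsilon>0$ there is a $\lambda$ such that $|B|\le(1+\varepsilon)|R|$ whenever a member is $\lambda$-expanding for a bipartition $(B,R)$.

Separators enter the proof of Theorem A through the divisions of Frederickson [9]; see also [12]. A **$(K,\varepsilon)$-division** of $G$ is a family of vertex sets $V_1,\dots,V_m$, called pieces, such that every vertex and every edge lies in some piece,
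$$|V_i|\le K\ \text{ for all } i,\qquad\text{and}\qquad \sum_i|V_i|\le(1+\varepsilon)\,v(G).$$
A class is **divisible** if for every $\varepsilon>0$ there is a $K$ such that all its members have $(K,\varepsilon)$-divisions. At most $\varepsilon v(G)$ vertices lie in several pieces, and deleting them leaves components of size at most $K$. So divisible classes have separators of sublinear size.

### 1.2 The reach of the separator argument

The argument has been carried over to minor-free graphs [5], to graphs of polynomial expansion and low-density objects [12], to non-piercing regions [24] and to regions of bounded piercing complexity [3]. All these results give sufficient conditions.

Lower bounds have come from specific constructions. Examples are those of Hurkens and Schrijver for set packing [13] and the planar examples for small radii [1]. Closest to this paper, Jartoux and Mustafa [14] proved that Theorem A is tight when $1/s$ is an integer, by planting extra blue vertices in a grid.

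None of this says what happens on an arbitrary class without good separators. Local search might still work there, for a reason that the analysis misses. To rule this out one has to find bad instances *inside* the given class, and in a hereditary class the only operation available is vertex deletion.

## 2 Our results

### 2.1 A converse to Theorem A

We need three more notions.

- A class is **thin** if for every $\varepsilon>0$ there is a $g$ such that its members of girth at least $g$ have density at most $1+\varepsilon$.
- A class has **bounded expansion** if, for every $k$, the graphs that have a $(\le k)$-subdivision occurring as a subgraph of a member have bounded density.
- A nonempty graph is a **$(K,\eta)$-expander** if at least $\eta|U|$ edges leave every set $U$ of at most $K$ vertices. A class **contains small-set expanders** if there are $\Delta$ and $\eta>0$ such that, for every $K$, it contains a $(K,\eta)$-expander of maximum degree at most $\Delta$.

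**Theorem 1.** *For a hereditary class $\mathscr C$ of bipartite graphs, the following are equivalent.*

1. *$\mathscr C$ has the local Hall property.*
2. *$\mathscr C$ is divisible.*
3. *$\mathscr C$ is thin and omits some complete bipartite graph $K_{t,t}$.*
4. *$\mathscr C$ has bounded expansion and does not contain small-set expanders.*

The core of the proof is that, apart from complete bipartite graphs, there is only one kind of obstruction.

**Theorem 2.** *Let $\mathscr C$ be a hereditary class of bipartite graphs that omits some $K_{t,t}$ and violates condition 4. Let $q\in\{2,3\}$. There is a $\delta>0$ such that, for every $g$, the class $\mathscr C$ contains the $(q-1)$-subdivision of a graph of minimum degree at least 2, girth at least $g$ and density at least $1+\delta$.*

### 2.2 Algorithmic consequences

**Corollary 1.** *On a hereditary graph class, local search is a PTAS for independent set if and only if the bipartite members form a divisible class. The same holds for vertex cover.*

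**Corollary 2.** *For a monotone graph class, the following are equivalent: local search is a PTAS for independent set; it is a PTAS for vertex cover; it is a PTAS for dominating set; the class is divisible; the class is thin.*

A class $\mathscr H$ of set systems is **hereditary** if it is closed under deleting ranges and under restriction to a subset of the points. Its members whose ranges all have two points form a monotone graph class $\Gamma(\mathscr H)$. In geometric settings these are the subgraphs of Delaunay graphs.

A **support** of a set system is a graph on its points in which every nonempty range induces a connected subgraph. Call $\mathscr H$ **self-supporting** if each member has a support in $\Gamma(\mathscr H)$. Hitting set for balls or axis-parallel boxes and set cover by disks give self-supporting classes (section 4.3).

**Corollary 3.** *Let $\mathscr H$ be a hereditary class of set systems.*

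*(a) Local search is a PTAS for unit-capacity packing on $\mathscr H$ if and only if $\Gamma(\mathscr H)$ is divisible.*

*(b) If local search is a PTAS for hitting set on $\mathscr H$, then $\Gamma(\mathscr H)$ is divisible. The converse holds if $\mathscr H$ is self-supporting.*

In particular, on a hereditary class, local search works for packing whenever it works for hitting set. Thinness also gives a test that does not require constructing any separator, as the next statement illustrates.

**Corollary 4.** *Let $\mathscr F$ be a finite set of graphs. On the graphs with no induced subgraph in $\mathscr F$, local search is a PTAS for independent set if and only if $\mathscr F$ contains both an induced subgraph of some $K_{t,t}$ and a forest with at most three leaves in each component.*

*Remark.* Divisibility cannot be replaced by the hypothesis of Theorem A. Take the subgraphs of the $\lceil\log n\rceil$-subdivisions of $n$-vertex cubic expanders. This class is thin, but some of its $m$-vertex members need separators of size $\Omega(m/\log m)$.

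*Related ideas.* Finding large girth inside expanders is a finite form of the theorem of Gaboriau and Lyons [10]. Kun [18] proved such a statement with edges allowed to join vertices at bounded distance, whereas we need induced subgraphs. Sampling long random walks follows ideas of Pak and Smirnova-Nagnibeda [23] and of Bowen [4]. Korhonen and Lokshtanov [15] used random paths to obtain induced minors.

Lemma 3 is the statement of Thomassen's girth conjecture [25] restricted to nowhere dense classes, a case whose interest was pointed out in [22]. Like [17], its proof works with very unbalanced bipartite graphs. Thinness is closely related to path degeneracy at large girth, which holds for classes of subexponential expansion [19].

## 3 Proof of Theorems 1 and 2

We first derive divisions from condition 4. We then show that each of the two ways of violating that condition produces the same intermediate structure, from which we extract the subdivisions of Theorem 2.

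**Building divisions.** The idea is to find a gap in the degree sequence, cut up the part of low degree, and group the fragments by their neighbors of high degree.

**Lemma 1.** *A hereditary class of graphs, bipartite or not, that satisfies condition 4 is divisible.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $c\ge1$ bound the density of the members. We need two observations.

First, for each $\Delta$ there is a $K(\Delta)$ such that no member of maximum degree at most $\Delta$ is a $(K(\Delta),\varepsilon)$-expander. From such a member we can detach a nonempty set $U$ of at most $K(\Delta)$ vertices by deleting fewer than $\varepsilon|U|$ edges, and repeat on the rest. So if it has $n$ vertices, deleting at most $\varepsilon n$ edges leaves components of size at most $K(\Delta)$.

Second, for each $K$ there is a $\mu(K)\ge1$ with the following property (compare [11]). If $G$ is a member and $Z\subseteq V(G)$, then any family of disjoint connected sets of size at most $K$ in $G-Z$ has at most $\mu(K)|Z|$ distinct nonempty neighborhoods in $Z$.

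To see this, start with the edgeless graph on $Z$ and examine the sets in turn. If a set has two neighbors in $Z$ that are not yet joined, join one such pair. A $(\le K)$-subdivision of the final graph is a subgraph of $G$, so the final graph is $d$-degenerate for some $d=d(K)$. At most $d|Z|$ sets contributed an edge. Every other neighborhood is a clique, and there are at most $2^d|Z|$ nonempty cliques.

Now put $\Delta_1=1$, $K_i=K(\Delta_i)$ and
$$\Delta_{i+1}=\left\lceil \frac{2c}{\varepsilon}\bigl(2c+\mu(K_i)K_i\Delta_i\bigr)\right\rceil .$$
Let $G$ be a member with $n$ vertices. For some $i\le\lceil 2c/\varepsilon\rceil$, the degrees lying in $(\Delta_i,\Delta_{i+1}]$ sum to at most $\varepsilon n$. Let $W$ be the set of vertices of degree at most $\Delta_i$, and $Z$ the set of those of degree greater than $\Delta_{i+1}$. Then $|Z|\le 2cn/\Delta_{i+1}$.

Delete at most $\varepsilon n$ edges of $G[W]$ to leave components of size at most $K_i$. Each has at most $K_i\Delta_i$ neighbors in $Z$. Split the components with a given neighborhood in $Z$ into full groups of $\lceil K_i\Delta_i/\varepsilon\rceil$ components and at most one smaller group. Each group, together with its neighborhood in $Z$, becomes a piece. The vertices of $Z$ contribute at most $\varepsilon n$ to the total size of the pieces from full groups, and at most $\mu(K_i)K_i\Delta_i|Z|$ to that of the others.

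An edge not yet covered was deleted, or has an end outside $W\cup Z$, or lies inside $Z$. There are at most $2\varepsilon n+c|Z|$ such edges, and we make each of them a piece. All vertices and edges are now covered, and the sizes of the pieces are bounded independently of $G$. Their sum is at most
$$n+5\varepsilon n+\bigl(2c+\mu(K_i)K_i\Delta_i\bigr)|Z|\le(1+6\varepsilon)n. \qquad\square$$

**Models.** Fix $q\in\{2,3\}$. An **$L$-model** of a graph $Q$ is a graph consisting of exactly the following:

- for each vertex $u$ of $Q$, a path with at most $L$ vertices, its **backbone**, the backbones being disjoint;
- for each edge $uw$ of $Q$, a path from the backbone of $u$ to that of $w$, its **link**, whose interior meets no backbone and no other link.

We require that all links have the same length, between $2$ and $L$. We also require that any two link ends on one backbone are at a distance along it divisible by $q$. For $k\ge1$, the $k$-subdivision of $Q$ is a $(k+1)$-model with one-vertex backbones.

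Links have interior vertices, so an $L$-model of $Q$ contains an $L$-model of every subgraph of $Q$ as an *induced* subgraph.

Call a class **rich** if for every $D$ there is an $L$ such that, for every $g$, the class contains an $L$-model of a graph of density at least $D$ and girth at least $g$. It is essential that $L$ does not depend on $g$.

**Unbounded expansion.** We use three known results. A monotone class is **nowhere dense** if there is no $p$ for which it contains the $p$-subdivisions of all graphs.

**Theorem B** ([7, Theorem 4]). *If a hereditary class does not have bounded expansion, then for some $k\ge0$ it contains $k$-subdivisions of graphs of arbitrarily large density.*

**Theorem C** ([16]). *For all $t$ and $D$, every graph of sufficiently large density with no $K_{t,t}$ subgraph contains, as an induced subgraph, the 1-subdivision of a graph of density at least $D$.*

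**Theorem D** (uniform quasi-wideness; see [21, Chapter 8]). *Let $\mathscr K$ be nowhere dense. For every $r$ there is an $s$ such that for every $m$ there is an $N$ with the following property. If $G\in\mathscr K$ and $W\subseteq V(G)$ has at least $N$ vertices, then there is a set $S$ of at most $s$ vertices such that some $m$ vertices of $W\setminus S$ are pairwise at distance greater than $r$ in $G-S$.*

For positive integers $k$ and $M$, a bipartite graph with nonempty sides $(A,Y)$ is **$(k,M)$-lopsided** if every vertex of $A$ has degree $k$ and $|A|\ge M|Y|$. Its density is at least $k/2$.

**Lemma 2.** *For all $k$ and $M$, every graph of sufficiently large density has a $(k,M)$-lopsided subgraph.*

*Proof.* Pass to a subgraph of large minimum degree, with $n$ vertices. Put each vertex in $Y$ independently with probability $1/(4M)$. Let $A$ consist of the other vertices that have at least $k$ neighbors in $Y$. If the minimum degree is large enough, then $\mathbb E|A|\ge n/2>M\,\mathbb E|Y|$. Take an outcome with $|A|>M|Y|$, and keep $k$ edges from each vertex of $A$ to $Y$. □

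**Lemma 3.** *A monotone nowhere dense class $\mathscr K$ of unbounded density contains, for all $h\ge2$, $k$ and $M$, a $(k,M)$-lopsided graph of girth at least $2h$.*

*Proof.* We use induction on $h$, the case $h=2$ being Lemma 2. Assume the statement for $h$, and let $k$ and $M$ be given. Take $s$ and $N$ from Theorem D for $r=2h-2$ and $m=k(2h)^s$, and put $\Lambda=hs\binom k2$. Let $G\in\mathscr K$ be $(N,(\Lambda+1)M)$-lopsided with girth at least $2h$.

For each $a\in A$, apply Theorem D to the neighborhood of $a$ in the graph $G-a$. This gives a set $S_a$ and $m$ neighbors of $a$. For each of these neighbors, record its distances in $G-a$ to the vertices of $S_a$, writing $\infty$ for values above $2h-2$. There are at most $(2h)^s$ possible records, so some set $W_a$ of $k$ neighbors has a common record. Let $G'$ keep, for each $a$, only the edges from $a$ to $W_a$.

Consider a $2h$-cycle of $G'$ through $a$. Removing $a$ leaves a path of length $2h-2$ between two vertices $w,w'\in W_a$, and this path must contain some $z\in S_a$. It is a shortest path in $G-a$, by the girth of $G$. Since $w$ and $w'$ have the same record, $z$ is its midpoint.

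By the girth of $G$ again, two vertices are joined by at most one path of length $h-1$. So $\{w,w'\}$ and $z$ determine the cycle, and $a$ lies on at most $s\binom k2$ cycles of length $2h$ in $G'$.

Each vertex of $A$ therefore shares such a cycle with at most $\Lambda$ others. Greedily choose $A'\subseteq A$ with $|A'|\ge|A|/(\Lambda+1)$ so that no two of its vertices share one. Every $2h$-cycle has $h\ge2$ vertices in $A$, so $G'[A'\cup Y]$ has none. This graph is $(k,M)$-lopsided and has girth at least $2h+2$. □

**Lemma 4.** *A hereditary class $\mathscr C$ of bipartite graphs that omits some $K_{t,t}$ and does not have bounded expansion is rich.*

*Proof.* In a bipartite graph every $K_{t,t}$ subgraph is induced, so no member has one. Apply Theorem B, followed by Theorem C if it returns $k=0$. We obtain a $k\ge1$ such that the class $\mathscr K$ of graphs whose $k$-subdivision lies in $\mathscr C$ has unbounded density. Since $k\ge1$, the class $\mathscr K$ is monotone.

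There is a $p\ge0$ such that $\mathscr K$ contains $p$-subdivisions of graphs whose girth and density are both arbitrarily large. Indeed, if $\mathscr K$ is nowhere dense, Lemma 3 gives this with $p=0$, and otherwise it holds by definition. The corresponding members of $\mathscr C$ are $(k+1)(p+1)$-models. □

**Random walks in small-set expanders.** Let $G$ be a $(K,\eta)$-expander of maximum degree at most $\Delta$, where $K\ge1$. Then $\eta\le\Delta$ and $v(G)>K$. Let $\mathcal L$ be the Laplacian matrix of $G$, and put
$$P=I-\frac{\mathcal L}{2\Delta},\qquad \rho=1-\frac{\eta^2}{4\Delta^2}.$$
The matrix $P$ is symmetric, stochastic and positive semidefinite. It defines a lazy random walk on $G$ that preserves the uniform distribution. The next lemma is the usual Cheeger estimate.

**Lemma 5.** *If $(\Delta+1)^t\le K$, then $P^t(x,y)\le\rho^t$ for all vertices $x,y$.*

*Proof.* The ball $U$ of radius $t$ around $x$ has at most $K$ vertices. Let $f$ be a real function supported on $U$. Expansion of the level sets of $f^2$ and the Cauchy–Schwarz inequality give
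$$\eta\|f\|^2\le\sum_{uw\in E(G)}|f(u)^2-f(w)^2|\le\langle f,\mathcal Lf\rangle^{1/2}\,(2\Delta\|f\|^2)^{1/2}.$$
Hence the principal submatrix $P_U$ has its eigenvalues in $[0,\rho]$. Finally, $P^t(x,y)$ equals $(P_U)^t(x,y)$ if $y\in U$, and is zero otherwise. □

**Lemma 6.** *For all $\Delta$ and $\eta>0$ there is a $\gamma\in(0,1)$ such that for every $g\ge10$ there is a $K$ with the following property. Every bipartite $(K,\eta)$-expander $G$ of maximum degree at most $\Delta$ has an induced subgraph $F$ such that*

- *$F$ is connected and bridgeless,*
- *$F$ has maximum degree 3, and no two vertices of degree 3 are adjacent,*
- *$F$ has girth at least $g$ and density at least $1+\gamma$.*

*Proof.* We join random vertices by long random walks, discard the few walks that interfere with one another, and clean up the junctions.

Let $C=400$, and let $\ell$ be a large integer depending only on $\Delta$ and $\eta$. Put $K=(\Delta+1)^{3\ell g}$, $n=v(G)$ and $N=\lceil n/\ell^3\rceil$. Since $n>K\ge\ell^3$, we have $N\le 2n/\ell^3$.

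*Step 1: a random graph.* Take two disjoint sets of $N$ indices, and give each index $i$ an independent uniform vertex $x_i$ of $G$. Given these vertices, independently for each pair $i,j$ on opposite sides, create the edge $ij$ with probability
$$\frac{Cn}{N}\,P^{3\ell}(x_i,x_j)\le C\ell^3\rho^{3\ell}\le 1 .$$
If the edge is created, sample a walk $W_{ij}(0),\dots,W_{ij}(3\ell)$ from $x_i$, conditioned to end at $x_j$. Let $W_{ji}$ be its reversal.

Let $\omega$ be a walk of $3\ell$ steps from $x_i$, and let $P(\omega)$ be the product of its transition probabilities. Then
$$\Pr[\,ij\text{ is an edge and }W_{ij}=\omega\mid x_i\,]=\frac1n\cdot\frac{Cn}{N}\,P(\omega)=\frac CN\,P(\omega).$$
By the symmetry of $P$, this holds for $i$ on either side. So, given $x_i$, the $N$ potential edges at $i$ are independent. Each is present with probability $C/N$ and then carries an *unconditioned* walk from $x_i$. Two potential edges with no common end are independent, together with their walks, and every position of such a walk is uniformly distributed.

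*Step 2: defects.* Call two vertices of $G$ **close** if their distance is at most 3, and two sets close if they contain a close pair. Put $\tau=(3\ell+1)^2(\Delta+1)^3$. This bounds the number of pairs of times multiplied by the size of a ball of radius 3. We bound the expected number of four kinds of defect, using Lemma 5.

(a) *Cycles of length less than $g$.* A given $2j$-cycle is present with probability $(C/N)^{2j}\operatorname{tr}P^{6\ell j}$, and there are at most $N^{2j}$ candidates. For $2j<g$ the trace is at most $n\rho^{6\ell j}$. The expected number is at most $\ell^3N\sum_{j\ge2}(C\rho^{3\ell})^{2j}$.

(b) *Pairs of edges with no common end whose walks are close.* The expected number is at most $(CN)^2\tau/n\le 2C^2\tau\ell^{-3}N$.

(c) *Ordered pairs of distinct edges $ij,ij'$ with $W_{ij}(s)$ close to $W_{ij'}(s')$ for some $s\ge\ell$ and some $s'$.* Conditioning on $x_i$ and $W_{ij'}$ bounds the expected number by $2C^2\tau\rho^\ell N$.

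(d) *Edges $ij$ with $W_{ij}(s)$ close to $W_{ij}(s')$ for some $s'\ge s+\ell$.* By the Markov property, the expected number is at most $C\tau\rho^\ell N$.

Since $\tau=O(\ell^2)$, we can choose $\ell$, independently of $g$, so that the four bounds sum to at most $N$.

*Step 3: a subcubic subgraph.* The expected number of edges is $CN$. Each degree has mean $C$ and variance at most $C$, so its expected excess over $C$ is at most $\sqrt C=20$. Delete the excess edges at each index, and one edge from each defect. In some outcome at least $(400-40-1)N=359N$ edges remain.

By Kőnig's edge-coloring theorem these edges split into 400 matchings. The three largest form a graph on $2N$ vertices with more than $\frac52N$ edges. Let $H$ be a minimal nonempty subgraph of it with $e(H)>\frac54(v(H)-1)$.

If $V(H)$ had a partition into two nonempty parts joined by at most one edge, minimality would give $e(H)\le\frac54(v(H)-2)+1$, a contradiction. So $H$ is connected and bridgeless, and all its degrees are 2 or 3. It has no defects. In particular $v(H)\ge g\ge10$, and so
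$$e(H)-v(H)\ge v(H)/8. \tag{1}$$

*Step 4: separating the walks.* For $i\in V(H)$ and $e=ij\in E(H)$, define the connected sets
$$T_i=\{W_{ia}(s): ia\in E(H),\ s\le\ell\},\qquad M_e=\{W_{ij}(s):\ell\le s\le2\ell\}.$$
The set $M_e$ meets $T_i$ and $T_j$. By (b) and (c), it is not close to the walk of any other edge. So it is not close to any other $M_f$, nor to any $T_u$ with $u\notin e$.

Moreover, $T_i$ and $T_j$ are not close for any $i\ne j$. Indeed, consider $W_{ia}(s)$ and $W_{jb}(s')$ with $s,s'\le\ell$. If the two edges are equal, use (d), and if they have no common end, use (b). Otherwise their common end differs from at least one of $i$ and $j$. Measured from that end, one of the two times is at least $2\ell$, and (c) applies.

For $e=ij$, take a shortest path $p_1\dots p_m$ in $G[M_e]$ from the closed neighborhood of $T_i$ to that of $T_j$. It is an induced path. We have $m\ge3$, because $T_i$ and $T_j$ are at distance at least 4. Only $p_1$ lies in the closed neighborhood of $T_i$, and $p_1\notin T_i$, since otherwise $p_2$ would lie there too. The same holds for $p_m$ and $T_j$. Call $p_1$ a **terminal** of $i$, and $p_m$ a terminal of $j$.

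*Step 5: cleaning the junctions.* The set $T_i$, together with the two or three terminals of $i$, is connected. Let $X_i$ be a minimal connected subset of it that contains these terminals. We claim that $G[X_i]$ is a tree.

Otherwise it has a 2-connected block, which has at least four vertices because $G$ is bipartite. Deleting the edges of this block leaves one component for each of its vertices, and one of these components has no terminal. Removing that component from $X_i$ preserves connectivity, contrary to minimality. This proves the claim. By minimality again, every leaf of the tree is a terminal.

Let $F$ be induced by all the sets $X_i$ and all the chosen paths. By Step 4, its only edges are those of the trees and the paths. Adding to $G[X_i]$ the first edge of each path that leaves it gives a tree with exactly $\deg_H(i)\in\{2,3\}$ leaves. Hence $F$ is a subdivision of $H$. It is therefore connected and bridgeless, with girth at least $g$. Its vertices of degree 3 lie in distinct sets $X_i$, so they are pairwise non-adjacent.

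Finally, $v(F)\le(3\ell+1)e(H)\le6\ell\,v(H)$, and subdividing does not change $e-v$. By (1), we may take $\gamma=1/(48\ell)$. □

**Lemma 7.** *A hereditary class of bipartite graphs that contains small-set expanders is rich.*

*Proof.* Let $D\ge1$. Take $\gamma$ from Lemma 6, and put $\Lambda=\lceil144D/\gamma^2\rceil$. Let $F$ be given by that lemma with girth $g\ge9\Lambda$, and write $n=v(F)$.

Suppressing the vertices of degree 2 gives a bridgeless cubic multigraph on $2(e(F)-n)$ vertices. By Petersen's theorem it has a perfect matching. This matching corresponds to at least $\gamma n$ disjoint paths of length at least 2 in $F$, which we call links. Removing their interiors leaves disjoint cycles.

Cut these cycles into backbones with between $\Lambda$ and $2\Lambda$ vertices, by deleting one vertex per backbone. There are at most $n/\Lambda$ backbones, so at most $n/\Lambda\le\gamma n/4$ links lose an end. At most $\gamma n/2$ links have more than $2/\gamma$ vertices. After discarding both kinds, at least $\gamma n/4$ links remain.

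Regard the backbones as vertices and the remaining links as edges. A cycle of length $j$ in this multigraph gives a cycle of length at most $3\Lambda j$ in $F$. So the multigraph has girth at least $g/(3\Lambda)\ge3$, and in particular it is simple.

Color the backbones black and white so that at least half of the links join the two colors, and keep only those links. Number the vertices along each backbone. Classify the links by their length and by the numbers modulo $q$ of their black end and their white end. There are at most $18/\gamma$ types, so some type has at least $\gamma^2n/144$ links.

These links and the backbones induce a $2\Lambda$-model of a graph of density at least $\gamma^2\Lambda/144\ge D$ and girth at least $g/(3\Lambda)$. Here $g$ can be arbitrarily large, while $\Lambda$ is fixed. □

**Adjusting the lengths.** The links of a model may have any length modulo $q$. We correct this by using them $q$ at a time.

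**Lemma 8.** *There is a $D_0$ such that every graph of girth at least 7 and density at least $D_0$ has a subgraph that is the $(q-1)$-subdivision of a graph of density at least 2 and minimum degree at least 2.*

*Proof.* It suffices to obtain density at least 2, since vertices of degree at most 1 can then be deleted repeatedly. For $q=2$, take a $(2,2)$-lopsided subgraph. It has no 4-cycle, so it is the 1-subdivision of a simple graph on $Y$.

For $q=3$, take a $(5,500)$-lopsided subgraph. Repeatedly delete a vertex of $Y$ of degree less than 500, together with its neighbors. This increases $|A|-500|Y|$, so the graph does not vanish. In what remains, every $Y'\subseteq Y$ has at least $100|Y'|$ neighbors. By Hall's theorem we can assign 100 neighbors to each $y\in Y$, with no vertex assigned twice.

Take a maximal family of disjoint stars, each with its center in $A$ and four leaves. Let $A_0$ be the set of centers and $Y_0$ the set of leaves, so that $|Y_0|=4|A_0|>0$. By maximality, every vertex of $A\setminus A_0$ has at least two neighbors in $Y_0$.

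All but at most $|A_0|/50$ vertices $y\in Y_0$ have at least 50 assigned neighbors $a\notin A_0$. Each such $a$ has a second neighbor $y'\in Y_0$. For a fixed $y$ these vertices $y'$ are distinct, as there is no 4-cycle.

Put each vertex of $Y_0$ in a set $T$ independently with probability $1/8$. For each $y\in Y_0\setminus T$ for which some such $y'$ lies in $T$, select one path $a_0\,y\,a\,y'$, where $a_0$ is the center of the star containing $y$. The interiors of these paths are disjoint and avoid $A_0\cup T$. There is no 6-cycle, so the paths form the 2-subdivision of a simple graph on $A_0\cup T$. Its expected number of edges is at least
$$\left(4-\tfrac1{50}\right)\cdot\tfrac78\cdot\left(1-(\tfrac78)^{50}\right)|A_0|>3|A_0|=2\,\mathbb E|A_0\cup T| ,$$
so some outcome has density at least 2. □

**Proof of Theorem 2.** By Lemma 4 or Lemma 7, the class $\mathscr C$ is rich. Let $L$ correspond to $D_0$. Given $g\ge3$, take in $\mathscr C$ an $L$-model of a graph $Q$ of density at least $D_0$ and girth at least $3g$. By Lemma 8, some subgraph $Q'$ of $Q$ is the $(q-1)$-subdivision of a graph $J_0$ whose density and minimum degree are at least 2.

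Pass to the induced model of $Q'$, and trim every backbone to the shortest subpath containing its link ends. The resulting graph $F\in\mathscr C$ has minimum degree at least 2. Its girth is at least $3g$, because the links on any cycle form a nonempty closed trail in $Q$.

Mark the link ends on the backbones of the vertices of $J_0$. Every unmarked vertex has degree 2. A path between consecutive marked vertices is either a backbone segment between two link ends, or consists of $q$ links and $q-1$ such segments. In both cases its length is divisible by $q$. So $F$ is the $(q-1)$-subdivision of a graph $J$ of minimum degree at least 2 and girth at least $g$.

Neither subdividing edges nor contracting backbones changes $e-v$. Therefore
$$e(J)-v(J)=e(J_0)-v(J_0)\ge e(J_0)/2 .$$
On the other hand,
$$v(J)\le v(F)\le L\bigl(v(Q')+e(Q')\bigr)\le 2qL\,e(J_0).$$
The theorem follows with $\delta=1/(4qL)$. □

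**Proof of Theorem 1.** Condition 4 implies condition 2 by Lemma 1.

That condition 2 implies condition 1 is the standard argument. Take a $(K,\varepsilon)$-division of a $K$-expanding graph, and let $m(x)$ be the number of pieces containing $x$. Let $B_i$ be the set of blue vertices that lie in $V_i$ and in no other piece. Then $N(B_i)\subseteq R\cap V_i$, so
$$|B|-\sum_{b\in B}(m(b)-1)\le\sum_i|B_i|\le\sum_i|R\cap V_i|=|R|+\sum_{r\in R}(m(r)-1).$$
Thus $|B|-|R|\le\varepsilon(|B|+|R|)$.

Condition 2 also implies condition 3, even for graphs that are not bipartite. A graph with a $(K,\varepsilon)$-division has density at most $(1+\varepsilon)K$, which excludes large $K_{t,t}$. If its girth exceeds $K$, then every piece induces a forest, and its density is at most $1+\varepsilon$.

It remains to show that conditions 1 and 3 both fail when condition 4 does. If $\mathscr C$ contains every $K_{t,t}$, then condition 3 fails. So does condition 1, because the complete bipartite graph with $|B|=2\lambda$ and $|R|=\lambda$ is $\lambda$-expanding.

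Otherwise, by Theorem 2, the class contains the 1-subdivisions of graphs $J$ of arbitrarily large girth and density at least $1+\delta$. Take $B=E(J)$ and $R=V(J)$. If the girth exceeds $\lambda$, then any set of at most $\lambda$ edges is a forest, and it covers at least as many vertices as it has edges. So the subdivision is $\lambda$-expanding, while $|B|\ge(1+\delta)|R|$. Hence condition 1 fails.

Finally, every $(\le1)$-subdivision of a graph $J$ of density at least $1+\delta$ has density at least
$$1+\frac{e(J)-v(J)}{e(J)+v(J)}\ge1+\frac{\delta}{2+\delta}. \tag{2}$$
So $\mathscr C$ is not thin, and condition 3 fails. □

## 4 Algorithmic consequences

In this section $S$ is a $\lambda$-locally optimal solution and $O$ is an optimal one. For minimization problems put $B=S\setminus O$ and $R=O\setminus S$. For maximization problems exchange the two. In both cases, $|B|\le(1+\varepsilon)|R|$ implies that $S$ is within a factor $1+\varepsilon$ of the optimum.

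### 4.1 Independent set and vertex cover

*Proof of Corollary 1.* For both problems, $B$ and $R$ are independent sets. So $G[B\cup R]$ is a bipartite member of the class, and we take neighborhoods in it. For $B'\subseteq B$, the set $(S\setminus N(B'))\cup B'$ is feasible for the first problem, and $(S\setminus B')\cup N(B')$ is feasible for the second. By local optimality, the graph is $\lambda$-expanding. If the bipartite members are divisible, Theorem 1 shows that local search is a PTAS.

If they are not divisible, Theorem 1 gives an $\varepsilon>0$ and, for every $\lambda$, a $(\lambda+1)$-expanding member with $|B|>(1+\varepsilon)|R|$. Both sides are independent sets and vertex covers. We conclude as in [14].

The vertex cover $B$ is $\lambda$-locally optimal, since removing $B'$ forces us to add $N(B')$. The independent set $R$ is also $\lambda$-locally optimal. Indeed, an improvement that removes $R'$ would add $|R'|+1\le\lambda+1$ blue vertices with all their neighbors in $R'$. □

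### 4.2 Monotone classes and dominating set

*Proof of Corollary 2.* Let $\mathscr G$ be monotone, and let $\mathscr C$ consist of its bipartite members. We first show that if $\mathscr G$ violates condition 4, then so does $\mathscr C$.

If $\mathscr G$ does not have bounded expansion, Theorem B gives $k$-subdivisions of graphs of unbounded density. These graphs have bipartite subgraphs with at least half their edges, and the $k$-subdivisions of those subgraphs lie in $\mathscr C$. If $\mathscr G$ contains small-set expanders, keep only the edges of a maximum cut in each. At least half of the edges leaving any set survive, since otherwise switching the sides of its vertices would enlarge the cut.

By Theorem 1 and Lemma 1, it follows that $\mathscr G$ is divisible if and only if $\mathscr C$ is. Corollary 1 now settles independent set and vertex cover.

We have seen that divisible classes are thin. Conversely, a thin monotone class omits some $K_{t,t}$, since otherwise it contains all bipartite graphs. Its bipartite members then satisfy condition 3, so it is divisible.

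It remains to treat dominating set. Suppose that $\mathscr G$ is thin. By (2), the monotone class $\mathscr G'$ of graphs having a $(\le1)$-subdivision in $\mathscr G$ is also thin. So its bipartite members have the local Hall property.

For each vertex $w$ not dominated by $S\cap O$, choose $b\in B$ and $r\in R$ that dominate it, using $w$ itself if it lies in $B\cup R$. The chosen pairs form a bipartite graph $X$ on $B\cup R$. Each edge of $X$ is an edge of the instance or has its own middle vertex outside $B\cup R$, so $X\in\mathscr G'$. For every $B'\subseteq B$, the set $(S\setminus B')\cup N_X(B')$ is dominating. Hence $X$ is $\lambda$-expanding, and local search is a PTAS.

Suppose instead that $\mathscr G$ is not divisible. For some $\delta>0$ and every $\lambda$, it contains the 2-subdivision of a graph $J$ of minimum degree at least 2, girth greater than $\lambda$ and density at least $1+\delta$. This is clear if it contains all bipartite graphs, and otherwise follows from Theorem 2 with $q=3$.

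The set $V(J)$ dominates the subdivision. Every component of $J$ has a cycle, so we can orient $J$ with all outdegrees positive. Let $S$ contain, for each edge, the subdivision vertex next to its tail. Then $S$ is dominating and $|S|=e(J)\ge(1+\delta)v(J)$.

Consider a swap that removes the vertices of $S$ on a set $E'$ of at most $\lambda$ edges. Let $E''\subseteq E'$ consist of those edges on which no subdivision vertex is added. Both ends of every edge in $E''$ must be added, and $E''$ is a forest. So at least $|E'\setminus E''|+|E''|=|E'|$ vertices are added, and $S$ is $\lambda$-locally optimal. □

### 4.3 Packing and covering in set systems

*Proof of Corollary 3.* On members of $\Gamma(\mathscr H)$, packings are independent sets and hitting sets are vertex covers. Necessity in (a) and (b) thus follows from Corollary 2. For sufficiency, assume that $\Gamma(\mathscr H)$ is divisible. By Theorem 1, it is enough to find in it a $\lambda$-expanding graph with sides $(B,R)$.

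For packing, restrict the system to $B\cup R$. Each range has at most one point of each color, and the ranges with two points form a bipartite graph $X\in\Gamma(\mathscr H)$. A range that contains a blue point contains no other point of $O$. So $(S\setminus N_X(B'))\cup B'$ is a packing for every $B'\subseteq B$, and $X$ is $\lambda$-expanding.

For hitting set, discard the ranges that meet $S\cap O$ and restrict to $B\cup R$. Every remaining range contains both colors. Take a support in $\Gamma(\mathscr H)$, and let $X$ consist of its blue–red edges. Every remaining range contains an edge of $X$. So $(S\setminus B')\cup N_X(B')$ is a hitting set for every $B'\subseteq B$, and $X$ is $\lambda$-expanding. □

*Remark.* For points and balls in $\mathbb R^d$, the Delaunay graph is a support whose edges are themselves cut out by balls. For axis-parallel boxes, join two points when their bounding box contains no third point. For set cover by disks, planar supports exist [24], and every planar graph belongs to the class by the circle packing theorem. These classes are therefore self-supporting.

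### 4.4 Finitely many forbidden induced subgraphs

*Proof of Corollary 4.* The class omits some $K_{t,t}$ exactly when $\mathscr F$ contains an induced subgraph of one. By Corollary 1 and Theorem 1, it remains to show that its bipartite members form a thin class exactly when $\mathscr F$ contains a forest of the stated kind. Let $k$ bound the number of vertices of the graphs in $\mathscr F$.

Consider the $(2k+1)$-subdivisions of cubic graphs. They are bipartite, and their induced subgraphs on at most $k$ vertices are forests of the stated kind. If $\mathscr F$ contains no such forest, they all belong to the class, and thinness fails.

Conversely, suppose that thinness fails for some $\varepsilon>0$. Take a member of very large girth and of density greater than $1+\varepsilon$, and pass to a minimal induced subgraph of density greater than $1+\varepsilon$. It has minimum degree at least 2. It has no path of $j=\lceil1/\varepsilon\rceil$ vertices of degree 2, since deleting them would remove at most $j+1\le(1+\varepsilon)j$ edges.

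A shortest cycle is isometric and very long. It therefore contains $k$ vertices of degree at least 3 that are pairwise at distance greater than $2k+1$. The balls of radius $k$ around them induce pairwise non-adjacent trees, each containing three paths of length $k$ that share only the center. Every forest of the stated kind on at most $k$ vertices is an induced subgraph of their union, so none belongs to $\mathscr F$. □

## 5 Perspectives and open questions

Our results concern the worst locally optimal solution of an unweighted instance. When a class is not divisible, other algorithms may still succeed, as they do for independent set on bipartite graphs.

The proofs rely on qualitative tools and give no useful relation between the search radius and the size of the pieces. It would be interesting to know the best such relation.

For hitting set, the characterization is complete only for self-supporting classes. The difficulty in general is that ranges of very different sizes need not become edges in a single restriction of the point set.

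*Question.* Let $\mathscr H$ be a hereditary class of set systems such that $\Gamma(\mathscr H)$ is divisible. Must local search be a PTAS for hitting set on $\mathscr H$?
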